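\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\br}{\boldsymbol{r}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Localization Theorem\\ for Deep Polynomial Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polynomial neural networks (PNNs) with two layers are tensor decompositions, and much is known about their identifiability. The localization theorem of Usevich, Borsoi, D\'erand and Clausel carries this knowledge to any depth: a network is finitely identifiable if each of its two-layer blocks is, once the input width of the block is cut down to the narrowest width seen so far. We give a short, self-contained proof of the full theorem, over the real and the complex numbers. We keep the test point of the original proof, but remove the first layer instead of the last and treat the rest of the network as a black box. The induction step then comes down to one division with remainder, and needs no explicit Jacobian and no dimension count. The same argument covers networks with biases and arbitrary polynomial activations.
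\end{abstract}

\section{Introduction}

A \emph{polynomial neural network} (PNN) alternates linear maps with coordinatewise powers. The function it computes is a vector of polynomials whose coefficients are polynomials in the weights, so questions about the architecture become questions in algebra \cite{KTB}. One of the most basic is \emph{finite identifiability}: does the function determine the weights up to finitely many choices, apart from reordering and rescaling the hidden neurons?

For two layers this is a uniqueness question for partially symmetric tensor decompositions. Usevich, Borsoi, D\'erand and Clausel \cite[Theorem~11]{UBDC} proved a \emph{localization theorem} that derives the deep case from the two-layer case. They deduced the identifiability of pyramidal and bottleneck architectures, and activation thresholds linear in the widths.

Their proof has two parts. The first relates identifiability to the dimension of the \emph{neurovariety} and to the rank of a Jacobian, through the dimension theory of semialgebraic sets \cite[Appendix~A]{UBDC}. The second computes this rank by appending one layer at a time \cite[Appendix~C]{UBDC}. It lists the columns of the Jacobian of the last layer at a test point, groups them into subspaces, and finds the dimension of each, in two stages according to the number of inputs. We show that both the dimension theory and the rank computation can be avoided.

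\subsection{Our contribution}

We prove the localization theorem with its original hypotheses from three textbook facts, listed in Section~\ref{sec:facts}. The whole proof is in Section~\ref{sec:proofs}. Three changes make it short.

First, we \emph{reverse the induction}. We remove the first layer and apply the induction hypothesis to what remains, without looking inside it. Only one activation has to be examined, and the running minimum of the widths comes out of the recursion.

Second, we \emph{replace ranks by injectivity}. We hold one outgoing weight of each hidden neuron at its current value. This removes the rescalings but leaves the first weight matrix unconstrained. Because of that freedom, every equation met in the induction step is an instance of the induction hypothesis, and surplus inputs need no separate case.

Third, we pass from injectivity to identifiability \emph{without neurovarieties}. After normalization, each weight is a root of a univariate polynomial determined by the network function.

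The argument uses so little about the activation that it also proves localization for networks with biases and arbitrary polynomial activations, a direction suggested in \cite[Section~5]{UBDC}.

\subsection{Related works}

\textbf{Localization:}
The closest work is \cite{UBDC}, and we know of no other proof of the full theorem. We use none of its results, but we take several ideas from it. These are the test point made of pure powers of the inputs, the sorting of monomials by the residues of their exponents, and the use of the chain rule to combine two generic conditions checked at different points. Normalizing the first rows of the weight matrices also appears there. Jacobian tests for finiteness of generic fibers are standard; see \cite{BGMV}.

\textbf{Monomial activations:}
Neurovarieties and the rescaling symmetry were studied by Kileel, Trager and Bruna \cite{KTB}, and activation thresholds by Finkel et al.\ \cite{FRWY}. Massarenti and Mella \cite{MM} gave an independent proof of the expected dimension in the special case $r_\ell\ge 2d_\ell-1$, where they also prove global identifiability for networks with several outputs. Their Lemma~4.2 likewise uses pure powers and residues of exponents.

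\textbf{General polynomial activations:}
For bias-free networks with a generic activation of large degree, finite identifiability was shown in \cite{SMK}. Identifiability up to permutations was obtained in \cite{KMMM,CH}, with a degree bound quadratic in the width in \cite{CH}. Our Corollary~\ref{cor:pyramid} is complementary. It concerns only non-increasing widths and finite fibers, but it allows biases and explicit activations of degree three.

\section{Setup and background}

\subsection{Polynomial neural networks}

Throughout, $\FF$ is $\mathbb{R}$ or $\mathbb{C}$, and ``almost every'' refers to Lebesgue measure. The map $\rho_r$ raises each coordinate of a vector to the power $r$. The definitions in this section are those of \cite{UBDC}.

\begin{definition}[hPNN]
An \textbf{architecture} $(\bd,\br)$ with $L\ge2$ layers consists of positive integers $\bd=(d_0,\dots,d_L)$ and $\br=(r_1,\dots,r_{L-1})$. A \textbf{parameter} is a tuple $w=(W_1,\dots,W_L)$ with $W_\ell\in\FF^{d_\ell\times d_{\ell-1}}$. It defines the \textbf{homogeneous PNN} (hPNN)
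\[
p_w=W_L\circ\rho_{r_{L-1}}\circ W_{L-1}\circ\dots\circ\rho_{r_1}\circ W_1 .
\]
\end{definition}

We identify $p_w$ with its list of coefficients, so that $w\mapsto p_w$ is a polynomial map.

\subsection{Equivalent representations and identifiability}

Two parameters $w$ and $w'$ are \emph{equivalent} if
\begin{equation}\label{eq:equiv}
W'_\ell=P_\ell D_\ell W_\ell D_{\ell-1}^{-r_{\ell-1}}P_{\ell-1}^{\T},\qquad \ell=1,\dots,L,
\end{equation}
for permutation matrices $P_\ell$ and invertible diagonal matrices $D_\ell$, where the factors $P$ and $D$ with index $0$ or $L$ are identities. Equivalent parameters define the same network.

\begin{definition}[Finite identifiability]
An architecture is \textbf{finitely identifiable} if, for almost every $w$, the fiber $\{w':p_{w'}=p_w\}$ is a finite union of equivalence classes.
\end{definition}

\subsection{Three standard facts}\label{sec:facts}

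\begin{itemize}
\item[(F1)] A nonzero polynomial is nonzero almost everywhere. Applied to minors, this shows that a matrix depending polynomially on $w$ attains its maximal rank on an open set of full measure.
\item[(F2)] (Constant rank theorem.) Suppose that the Jacobian of a polynomial map $\FF^N\to\FF^n$ has constant rank $s$ near a point. If $s<N$, the fiber through that point is infinite. If $s=n$, the image contains a nonempty open set.
\item[(F3)] Any $k+1$ polynomials in $k$ variables satisfy a nonzero polynomial relation.
\end{itemize}

\section{Main results}

\subsection{Identifiability of deep hPNNs}

The statement we reprove is the following.

\begin{theorem}[Localization theorem, {\cite[Theorem~11]{UBDC}}]\label{thm:main}
Let $(\bd,\br)$ be an architecture and put $\widetilde d_\ell=\min\{d_0,\dots,d_\ell\}$. Suppose that the two-layer blocks
\[
\big((\widetilde d_{\ell-1},d_\ell,d_{\ell+1}),\,r_\ell\big),\qquad \ell=1,\dots,L-1,
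\]
are all finitely identifiable. Then $(\bd,\br)$ is finitely identifiable.
\end{theorem}

We obtain it by iterating one step. For $L\ge3$ put $m=\min\{d_0,d_1\}$, and define the \emph{head} and the \emph{tail} of $(\bd,\br)$ to be, respectively,
\[
\big((d_0,d_1,d_2),\,r_1\big)
\qquad\text{and}\qquad
\big((m,d_2,\dots,d_L),\,(r_2,\dots,r_{L-1})\big).
\]

\begin{proposition}[Prepending a layer]\label{prop:glue}
If the head and the tail of an architecture are finitely identifiable, then so is the architecture.
\end{proposition}

The tail may be identifiable for any reason; it need not satisfy the hypotheses of Theorem~\ref{thm:main}.

\subsection{PNNs with biases and general activations}

Fix nonconstant univariate polynomials $\sigma_1,\dots,\sigma_{L-1}$, acting coordinatewise, and consider the networks
\begin{equation}\label{eq:bias}
A_L\circ\sigma_{L-1}\circ A_{L-1}\circ\dots\circ\sigma_1\circ A_1,
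\qquad A_\ell(x)=W_\ell x+b_\ell .
\end{equation}
The next two results are by-products of the proof. They are not needed for Theorem~\ref{thm:main} and are proved in Appendix~\ref{app:bias}.

\begin{proposition}[Localization with biases]\label{prop:bias}
Theorem~\ref{thm:main} holds for the networks \eqref{eq:bias}, with the $\ell$-th block having biases and activation $\sigma_\ell$, in each of the following settings:
\begin{itemize}
\item[(i)] $\sigma_\ell(t)=t^{r_\ell}$, and equivalence is given by \eqref{eq:equiv} together with $b'_\ell=P_\ell D_\ell b_\ell$;
\item[(ii)] the $\sigma_\ell$ are arbitrary and equivalence is equality, so that finite identifiability means that almost every parameter lies in a finite fiber.
\end{itemize}
\end{proposition}

Case (i) is a variant of \cite[Proposition~27]{UBDC} that does not require homogenizing the blocks. Case (ii) has the following consequence.

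\begin{corollary}[Pyramidal networks]\label{cor:pyramid}
Let $d_0\ge\dots\ge d_{L-1}$, and suppose that no $\sigma_\ell$ has the form $a(t-b)^r+c$. Then almost every parameter of \eqref{eq:bias} lies in a finite fiber.
\end{corollary}

For example, the corollary applies to the activation $t^3+t$ at every depth.

\section{Proofs and main tools}\label{sec:proofs}

We first restate identifiability as the injectivity of a derivative at one point. We then show that this property passes from the head and the tail to the whole network.

\subsection{A first-order test for identifiability}

\begin{definition}[Regular parameter]
The entries in the first rows of $W_2,\dots,W_L$ are \textbf{pinned}. All other entries, including every entry of $W_1$, are \textbf{free}. A \textbf{variation} is a tuple $\dot w=(\dot W_1,\dots,\dot W_L)$ whose pinned entries are zero. A parameter $w$ is \textbf{regular} if the only variation with $\frac{d}{dt}p_{w+t\dot w}\big|_{t=0}=0$ is $\dot w=0$.
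\end{definition}

The pinned entries of $w$ itself may take any values.

\begin{lemma}\label{lem:test}
An architecture is finitely identifiable if and only if it has a regular parameter.
\end{lemma}

\begin{proof}
$\boxed{\Leftarrow}$
Let $k$ be the number of free entries. Choose $k$ coefficients $f=(f_1,\dots,f_k)$ of $p_w$ whose Jacobian has rank $k$ at the regular parameter. By (F2) the image of $f$ contains a nonempty open set, so $a\circ f\neq0$ for every nonzero polynomial $a$.

By choosing $D_{L-1},\dots,D_1$ in this order, we can rescale any parameter so that all its pinned entries lie in $\{0,1,-1\}$. Fix one such pattern of pinned values, and one free entry $t$. On the parameters with this pattern, $f_1,\dots,f_k,t$ are polynomials in the $k$ free entries. By (F3) they satisfy a relation
\[
\sum_i a_i(f)\,t^i=0
\]
in which some polynomial $a_i$ is nonzero. By (F1), $a_i(f(w))\ne0$ for almost every $w$. For such $w$, the entry $t$ takes finitely many values on the parameters that have this pattern and lie in the fiber of $w$. There are finitely many patterns and free entries, so for almost every $w$ the fiber contains finitely many classes.

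$\boxed{\Rightarrow}$
Suppose that no parameter is regular. Then the Jacobian of the map
\[
w\mapsto(p_w,\ \text{pinned entries of }w)
\]
is nowhere injective. By (F1) and (F2), almost every $w$ has nonzero pinned entries and lies in an infinite fiber $S$ of this map. Each element of $S$ is equivalent to only finitely many others in $S$. Indeed, fix that element and the permutations in \eqref{eq:equiv}. For $\ell\ge2$ the first row of $W'_\ell$ is prescribed and has no zero entry, so $D_\ell$ determines $D_{\ell-1}^{r_{\ell-1}}$. Starting from $D_L=I$, this leaves finitely many choices. Hence $S$ meets infinitely many classes, and the architecture is not finitely identifiable.
\end{proof}

\subsection{Prepending a layer}

\begin{proof}[Proof of Proposition~\ref{prop:glue}]
By Lemma~\ref{lem:test}, the head and the tail have regular parameters, and we must find one for $(\bd,\br)$. Put $r=r_1$ and $\eta=(W_3,\dots,W_L)$, and write
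\[
p_w=G_\eta\circ q,\qquad q(x)=W_2\,\rho_r(W_1x),
\]
where $G_\eta$ is the part of the network that follows $W_2$. The networks of the tail are then the maps $z\mapsto G_\eta(Vz)$ with $V\in\FF^{d_2\times m}$. In the tail, $\eta$ has the same pinned entries as in the full network, and all entries of $V$ are free.

Let $J$ be the Jacobian of $G_\eta$ with respect to its input, and let dots denote derivatives along a variation. By the chain rule, the derivative of $p_w$ is $\dot G(q)+J(q)\dot q$. So $w$ is regular if both of the following hold:
\begin{itemize}
\item[(a)] $(W_1,W_2)$ is regular for the head;
\item[(b)] for every variation $\dot\eta$ and every vector $h$ of $d_2$ forms of degree $r$ in $x$, the equation $\dot G(q)+J(q)h=0$ implies $\dot\eta=0$ and $h=0$.
\end{itemize}
Each condition says that a matrix depending polynomially on $w$ has full column rank. By (F1), it suffices to satisfy them at possibly different points. Condition (a) holds somewhere by hypothesis.

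For (b), take a regular parameter $(V,\eta)$ of the tail and set
\[
W_1=\begin{bmatrix}I_m&0\\0&0\end{bmatrix},\quad
W_2=\begin{bmatrix}V&0\end{bmatrix},
\qquad\text{so that}\quad q=Vz,\quad z=(x_1^r,\dots,x_m^r)^{\T}.
\]
Write $h=\dot Vz+\sum_\alpha x^\alpha u_\alpha$, where $\dot V$ is a constant matrix, the $u_\alpha$ are constant vectors, and $x^\alpha$ runs over the monomials of degree $r$ other than $z_1,\dots,z_m$. The equation in (b) becomes
\[
\big[\dot G(Vz)+J(Vz)\dot Vz\big]+\sum_\alpha x^\alpha\,\big[J(Vz)\,u_\alpha\big]=0 .
\]
Since $\alpha_1,\dots,\alpha_m<r$, dividing the first $m$ exponents by $r$ with remainder shows that the monomials $z^\beta$ and $x^\alpha z^\beta$ are all distinct. Hence each bracket vanishes as a polynomial in independent variables $z_1,\dots,z_m$.

The first bracket is the derivative of the tail network along $(\dot V,\dot\eta)$. Each other bracket, multiplied by $z_1$, is its derivative along $(u_\alpha e_1^{\T},0)$, where $e_1$ is the first unit vector of $\FF^m$. These are variations, because all entries of $V$ are free. As $(V,\eta)$ is regular, $\dot V$, $\dot\eta$ and all the $u_\alpha$ vanish. This proves (b).
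\end{proof}

\begin{example}
Let $d_0=3$, $d_1=2$ and $r=2$. Then $z=(x_1^2,x_2^2)^{\T}$, and the $x^\alpha$ are $x_1x_2$, $x_1x_3$, $x_2x_3$ and $x_3^2$. The proof uses only that these four monomials and $1$ are linearly independent over $\FF[x_1^2,x_2^2]$. The surplus input $x_3$ is handled in the same way as the mixed term $x_1x_2$.
\end{example}

\subsection{Proof of the main result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use induction on $L$. For $L=2$ the architecture is its only block. For $L\ge3$ the head is the block $\ell=1$. The tail has $L-1$ layers and widths $(\widetilde d_1,d_2,\dots,d_L)$, whose running minima are $\widetilde d_1,\widetilde d_2,\dots$. Its blocks are therefore the blocks $\ell=2,\dots,L-1$ of $(\bd,\br)$, and it is finitely identifiable by induction. Now apply Proposition~\ref{prop:glue}.
\end{proof}

\section{Discussion}

The proof isolates the reason for localization. At the test point, a perturbation of the first two layers splits into a part that the tail sees as a change of its first matrix and a part made of other monomials. The later layers cannot make these parts cancel, because they only multiply them by polynomials in $z$.

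It also shows where $\min\{d_0,d_1\}$ comes from: it is the number of independent variables that the first layer can pass to the tail. It cannot be replaced by $d_1$, as the architecture $((2,3,3,1),(3,3))$ of \cite[Appendix~E]{UBDC} shows. Like the original proof, ours is a first-order argument, and it does not decide when a fiber consists of a single class.

\begin{thebibliography}{9}

\bibitem{KTB}
J.~Kileel, M.~Trager, and J.~Bruna.
On the expressive power of deep polynomial neural networks.
In \emph{Advances in Neural Information Processing Systems}, 2019. arXiv:1905.12207.

\bibitem{UBDC}
K.~Usevich, R.~Borsoi, C.~D\'erand, and M.~Clausel.
Identifiability of deep polynomial neural networks.
In \emph{Advances in Neural Information Processing Systems}, 2025. arXiv:2506.17093.

\bibitem{BGMV}
P.~Breiding, F.~Gesmundo, M.~Micha{\l}ek, and N.~Vannieuwenhoven.
Algebraic compressed sensing.
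\emph{Applied and Computational Harmonic Analysis}, 65:374--406, 2023.

\bibitem{FRWY}
B.~Finkel, J.~I. Rodriguez, C.~Wu, and T.~Yahl.
Activation degree thresholds and expressiveness of polynomial neural networks.
\emph{Algebraic Statistics}, 16(2):113--130, 2025.

\bibitem{MM}
A.~Massarenti and M.~Mella.
The Alexander--Hirschowitz theorem for neurovarieties.
arXiv:2511.19703, version of September 2026.

\bibitem{SMK}
V.~Shahverdi, G.~L. Marchetti, and K.~Kohn.
Learning on a razor's edge: identifiability and singularity of polynomial neural networks.
In \emph{International Conference on Learning Representations}, 2026. arXiv:2505.11846.

\bibitem{KMMM}
K.~Kohn, G.~L. Marchetti, A.~Massarenti, and M.~Mella.
Linear independence of polynomial compositions and identifiability of deep neural networks.
arXiv:2608.27113, 2026.

\bibitem{CH}
X.~Chang and Y.~Hendi.
Linear independence of polynomial compositions with bounded input degree.
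arXiv:2610.20825, 2026.

\end{thebibliography}

\appendix

\section{Proofs for PNNs with biases and general activations}\label{app:bias}

\subsection{Localization}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
Declare all biases free. In case (i) pin the same entries as before; Lemma~\ref{lem:test} then holds with the same proof. In case (ii) pin nothing. That proof applies again, with a single empty pattern, no rescaling, and classes that are single points.

We now adapt the proof of Proposition~\ref{prop:glue}. Let $r=\deg\sigma_1$, and include $b_3,\dots,b_L$ in $\eta$. The head is $q=W_2\sigma_1(W_1x+b_1)+b_2$, and the tail networks are $z\mapsto G_\eta(Vz+c)$. In condition (b), let $h$ range over vectors of polynomials of degree at most $r$. As before, it suffices to verify (b) at one point.

Take a regular parameter $(V,c,\eta)$ of the tail, the same $W_1$ and $W_2$ as before, $b_1=0$ and $b_2=c$. Then $q=Vz+c$ with $z_i=\sigma_1(x_i)$ for $i\le m$. Using multiples of the $z_i$ to cancel the terms $x_1^r,\dots,x_m^r$, we can write
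\[
h=\dot Vz+\dot c+\sum_\alpha x^\alpha u_\alpha,
\qquad \alpha\ne0,\quad \alpha_1,\dots,\alpha_m<r .
\]
The top-degree parts of the polynomials $z^\beta$ and $x^\alpha z^\beta$ are nonzero multiples of distinct monomials, so these polynomials are linearly independent. The equation in (b) therefore splits into the identities
\[
\dot G(Vz+c)+J(Vz+c)(\dot Vz+\dot c)=0,
\qquad J(Vz+c)\,u_\alpha=0
\]
in independent variables $z$. Thus the derivative of the tail network vanishes along $(\dot V,\dot c,\dot\eta)$ and along each $(u_\alpha e_1^{\T},0,0)$. Regularity gives $\dot\eta=0$ and $h=0$. The induction on $L$ is unchanged.
\end{proof}

\subsection{Pyramidal networks}

\begin{proof}[Proof of Corollary~\ref{cor:pyramid}]
By Proposition~\ref{prop:bias}(ii) and the corresponding form of Lemma~\ref{lem:test}, it suffices to find a regular parameter for a block with widths $(m,d,n)$, $m\ge d$, whose activation $\sigma$ is not of the excluded form. Every polynomial of degree one or two has that form, so $r=\deg\sigma\ge3$.

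The polynomials $1,\sigma,\sigma',t\sigma'$ are linearly independent. Indeed, a nontrivial relation must involve $\sigma$, because the other three have distinct degrees. Comparing leading coefficients brings it to the form $(t-b)\sigma'=r(\sigma-c)$, whose solutions are $\sigma=a(t-b)^r+c$.

Take $W_1=\begin{bmatrix}I_d&0\end{bmatrix}$, zero biases, and any $W_2$ with nonzero columns $v_1,\dots,v_d$. If the derivative along a variation vanishes, then
\[
\sum_{j=1}^d\Big[\dot v_j\,\sigma(x_j)+v_j\,\sigma'(x_j)\Big(\sum_{i=1}^m(\dot W_1)_{ji}\,x_i+(\dot b_1)_j\Big)\Big]+\dot b_2=0 .
\]
Since $r\ge3$, for $i\ne j$ the monomial $x_j^{r-1}x_i$ occurs only in the term containing $(\dot W_1)_{ji}$, so that entry is zero. The $j$-th summand now depends on $x_j$ alone, and must therefore be constant. The linear independence above gives $\dot v_j=0$ and $(\dot W_1)_{jj}=(\dot b_1)_j=0$. Finally $\dot b_2=0$, so the parameter is regular.
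\end{proof}

\end{document}
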